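\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bp}{\mathbf{p}}
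\newcommand{\bq}{\mathbf{q}}
\newcommand{\ta}{\tilde a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title[Failure of Stabilization for BBM-KP-II]{Failure of Global Stabilization for the damped BBM-KP-II equation on $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the BBM-KP-II equation on $\R^2$ with quadratic nonlinearity and a damping term $a(x,y)u$. The coefficient $a\ge0$ is smooth, bounded with all its derivatives, and bounded away from zero outside a strip $|x|<B$; positive constants are allowed. We show that for every such damping there is a solution, of any prescribed finite Sobolev regularity, whose energy does not tend to zero. The solution is asymptotic to a KP-I lump that keeps its amplitude and shrinks, at the rate $t^{-3/4}$, to any chosen point at which $a>0$. Its energy decreases to $32\pi$, a value independent of the damping. For this equation, the result gives a negative answer to the stabilization question of Gallego, Gonzalez Martinez and Mu\~noz Grajales.
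\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
The BBM-KP equations
\begin{equation}\label{bbmkp}
u_t+u_x+uu_x-u_{xxt}+\gamma\p_x^{-1}u_{yy}=0,\qquad \gamma=\pm1,
\end{equation}
are regularized versions of the Kadomtsev--Petviashvili equations. This paper concerns the sign $\gamma=1$, called BBM-KP-II, which is the one relevant to gravity water waves. The Cauchy problem was studied by Bona, Liu and Tom \cite{BLT} and by Saut and Tzvetkov \cite{ST}. The latter proved global well-posedness in the space $H^1_x(\R^2)$ defined by the conserved energy
\begin{equation}\label{energy}
E(u)=\frac12\|u\|_{H^1_x}^2=\frac12\int_{\R^2}(u^2+u_x^2)\,dx\,dy .
\end{equation}

Unlike the KP-II equation, BBM-KP-II has localized solitary waves. They travel to the left, and their profile is the KP-I lump \cite{MZBIM}
\begin{equation}\label{lump}
Q(X,Y)=12\,\p_X^2\log(X^2+Y^2+3)=24\,\frac{Y^2-X^2+3}{(X^2+Y^2+3)^2}.
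\end{equation}
Indeed, for $\gamma=1$ and every $\lambda>0$, equation \eqref{bbmkp} has the solution
\begin{equation}\label{waves}
-(1+\lambda^2)\,Q\Big(\frac{\sqrt{1+\lambda^2}}{\lambda}(x+\lambda^2t),\ \frac{1+\lambda^2}{\lambda}\,y\Big).
\end{equation}
As $\lambda\to0$ its $L^2$ norm tends to zero, while its energy tends to $\frac12\|Q_X\|_2^2=32\pi$. The negative solitary waves of the one-dimensional BBM equation were studied in \cite{KN}, and it was noted in \cite{KM} that they are never small in the energy space.

\subsection{Setting of the Problem}
Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite{GGM} proposed to stabilize \eqref{bbmkp} by a damping of order zero. For $\gamma=1$ their system is
\begin{equation}\label{e1}
\begin{cases}
u_t+u_x+uu_x-u_{xxt}+\p_x^{-1}u_{yy}+a(x,y)u=0,&(x,y)\in\R^2,\ t>0,\\
u(0)=u_0 .
\end{cases}
\end{equation}
The energy $E(t)=E(u(t))$ then satisfies
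\begin{equation}\label{diss}
E'(t)=-\int_{\R^2}a\,u^2\,dx\,dy .
\end{equation}
Throughout the paper we assume that
\begin{equation}\label{hypa}
\begin{cases}
\text{$a\in C^\infty(\R^2)$ is nonnegative and bounded with all its derivatives,}\\
\text{$a(x,y)\ge a_0$ whenever $|x|\ge B$, for some $a_0,B>0$.}
\end{cases}
\end{equation}
This covers the geometry of \cite{GGM}, where the damping is effective outside a rectangle, as well as damping on the whole plane. The question raised in \cite{GGM} is the following.
\begin{center}
\emph{Does the damping remove all the energy of every solution, and how fast?}
\end{center}

Theorem 1.1 of \cite{GGM} asserts that the energy decays exponentially. The linearized equation already speaks against a uniform exponential rate, since for constant $a$ the Fourier mode $(\xi,\eta)$ is damped only by the factor $e^{-at/(1+\xi^2)}$. However, the same formula shows that every linear solution of finite energy tends to zero. Moreover, when $a>0$ everywhere, \eqref{diss} shows that no nonzero solution has constant energy. It is therefore natural to expect that $E(t)\to0$ at some slower rate. For the damped BBM equation on the circle, Rosier \cite{Ro} proved weak convergence to zero conditionally on a unique continuation property; see also \cite{RZ}. For the KP-I equation itself, the asymptotic and numerical study \cite{CGGS} finds that damped lumps flatten and disappear.

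We show that for \eqref{e1} the energy need not tend to zero at all.

\subsection{Preliminaries and notations}
We write $\|\cdot\|_r$ for the $L^r(\R^2)$ norm, $\ip{\cdot}{\cdot}$ for the real $L^2$ product, and $(\xi,\eta)$ for the spatial Fourier variables. Define the Fourier multipliers
\[
M=1-\p_x^2,\qquad J=M^{-1}\p_x,\qquad \cH=1+\p_x^{-2}\p_y^2 ,
\]
the last one with symbol $1+\eta^2/\xi^2$. Equation \eqref{e1} reads $Mu_t+\p_x(\cH u+u^2/2)+au=0$. By a solution we mean a real-valued mild solution,
\begin{equation}\label{duhamel}
u(t)=e^{-tJ\cH}u_0-\int_0^te^{-(t-\tau)J\cH}\Big(\tfrac12J(u^2)+M^{-1}(au)\Big)(\tau)\,d\tau .
\end{equation}
The group $e^{-tJ\cH}$ is unitary on $H^k$ and on $H^1_x$, and $H^k$ is an algebra for $k\ge2$. Hence solutions that are continuous in $H^k$, $k\geq 2$, are unique and satisfy \eqref{diss}. As in \cite{BLT,GGM}, we set $X^k=\{f\in H^k:\p_x^{-1}f_y\in H^{k-1}\}$.

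Capital letters $(X,Y)$ denote rescaled space variables, and
\[
\Lambda=X\p_X+Y\p_Y,\qquad L_0=-\p_X^2+1+\p_X^{-2}\p_Y^2,\qquad L=L_0-Q .
\]
The lump satisfies $L_0Q=Q^2/2$. We shall see that $LP_1=\p_X\Lambda Q$ has a solution $P_1\in L^2$, and that
\begin{equation}\label{kappa}
\kappa=\tfrac12\ip{LP_1}{P_1}
\end{equation}
is a positive absolute constant.

\subsection{Main Result}

\begin{definition}
System \eqref{e1} is \emph{strongly stable for data in $H^k$} if $E(t)\to0$ as $t\to\infty$ for every solution $u\in C([0,\infty);H^k)$.
\end{definition}

No rate and no uniformity are required in this definition.

\begin{theorem}[Concentration of a lump]\label{main}
Let $a$ satisfy \eqref{hypa}, let $z_*\in\R^2$ be a point with $a_*:=a(z_*)>0$, and let $k\ge2$ be an integer. There exist a solution $u\in C([0,\infty);H^k(\R^2))$ of \eqref{e1} and smooth functions $\lambda(t)>0$, $z(t)\in\R^2$ such that, as $t\to\infty$,
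\begin{equation}\label{rate}
z(t)\to z_*,\qquad \lambda(t)=\Big(\frac14\Big(\frac{\kappa}{\pi a_*}\Big)^{1/4}+o(1)\Big)t^{-3/4},
\end{equation}
\begin{equation}\label{profile}
\big\|u\big(t,z(t)+\lambda(t)\,\cdot\,\big)+Q\big\|_{H^k}=O(t^{-1/4}),
\end{equation}
and
\begin{equation}\label{limit}
E(t)=32\pi+\big(12\sqrt{\pi\kappa a_*}+o(1)\big)\,t^{-1/2}.
\end{equation}
If $a$ is constant, then in addition $u\in C([0,\infty);X^k)$ and $\p_x^{-2}\p_y^2u_0\in H^{k-2}$.
\end{theorem}

The following consequences are read off from \eqref{rate}--\eqref{limit}.

\begin{corollary}\label{cor}
For no damping satisfying \eqref{hypa} and no $k\ge2$ is \eqref{e1} strongly stable for data in $H^k$. The solution of Theorem \ref{main} tends to zero weakly, but not strongly, in $H^1_x$. Moreover, $\|u(t)\|_\infty\to8$, and $\|\p_x^ju(t)\|_2$ is comparable to $t^{3(j-1)/4}$ for $0\le j\le k$ and large $t$.
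\end{corollary}

\begin{remark}
Hypothesis (1.5) of \cite{GGM} asks both that $a\in H^s(\R^2)$ and that $a$ be bounded away from zero outside a bounded set. No function does both. Since Theorem 1.1 there is stated with $a\in L^\infty$ and is illustrated with $a\equiv1$, we understand the regularity requirement as a local one. With this reading, the case $a\equiv1$ of Theorem \ref{main} is a counterexample to \cite[Theorem 1.1]{GGM}, within the class of data considered there. The argument in \cite{GGM} passes the normalization $\|v_n(0)\|_{H^1_x}=1$ to a limit without strong convergence in $H^1_x$. It also iterates an observability inequality whose constant depends on a bound in $X^s$, and by Corollary \ref{cor} such a bound need not hold uniformly in time.
\end{remark}

The mechanism is as follows. At short scales $M$ may be replaced by $-\p_x^2$. The resulting undamped equation is invariant under $u\mapsto u(\lambda t,x/\lambda,y/\lambda)$, which preserves $\|u_x\|_2$, so it is critical for the energy. Consider a lump of width $\lambda$, and put $ds=\lambda\,dt$ and $b=-\lambda_s/\lambda$. We find
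\[
E\approx32\pi+\kappa(b^2-b_s),\qquad \frac{dE}{ds}\approx-96\pi a_*\lambda .
\]
These relations have a solution with $\lambda$ proportional to $s^{-3}$, that is, to $t^{-3/4}$. The damping consumes the excess of energy over $32\pi$, and the lump shrinks fast enough for the rest to survive.

The use of modulated profiles comes from the theory of minimal mass blow-up, in particular from Rapha\"el and Szeftel \cite{RS} and from Le Coz, Martel and Rapha\"el \cite{LMR}, where a lower order term also selects the rate. Combining an approximate solution of very high order with a linear estimate that loses a fixed power of time is an idea of \cite{BW,KST}. The spectral information on the lump is due to Liu and Wei \cite{LW}.

Such constructions solve for the error backward from the time of concentration. This is not possible here, because backward in time the damping amplifies low frequencies exponentially. We solve backward for the frequencies $|\xi|\gtrsim\sqrt t$ and forward for the others. The first problem is estimated in the norm $\||D_x|^{1/2}v\|_2$, which lies halfway between the norm given by the linearized Hamiltonian and its symplectic dual. The second is estimated through a uniform resolvent bound and dispersion. In these norms the coupling between the two problems is small.

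\subsection{Paper's outline}
Section \ref{sec2} collects the properties of $L$ and proves the resolvent bound. Section \ref{sec3} constructs an approximate solution to infinite order. In Section \ref{sec4} we invert the linearized equation and prove Theorem \ref{main}. Section \ref{sec5} contains comments and open problems.

\section{The Linearized Operator and the Damped Resolvent}\label{sec2}

\subsection{The linearized operator}
Let $h=\Delta\log(X^2+Y^2+3)=12(X^2+Y^2+3)^{-2}$. Then $\widehat Q=12\xi^2(\xi^2+\eta^2)^{-1}\widehat h$, and $h$ is radial. The averages of $\cos^4$ and $\cos^6$ are $3/8$ and $5/16$, so
\begin{equation}\label{norms}
\|Q\|_2^2=54\|h\|_2^2=96\pi,\qquad \|Q_X\|_2^2=45\|\nabla h\|_2^2=64\pi .
\end{equation}

The symbol $p_0=\xi^2+1+\eta^2/\xi^2$ of $L_0$ satisfies $p_0\gtrsim1+|\xi|+|\eta|$. Put $G=L_0^{-1}$. Then $QG$ is compact on every $H^n$. The operator $L$ is self-adjoint on the domain of $L_0$, its essential spectrum is $[1,\infty)$, and its eigenfunctions belong to $H^\infty=\bigcap_nH^n$. We use the following result; the lump of \cite{LW} is $Q/6$.

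\begin{theorem}[{Liu and Wei \cite[Theorems 1 and 2]{LW}}]\label{LiuWei}
The kernel of $L$ is spanned by $Q_X$ and $Q_Y$, and $L$ has exactly one negative eigenvalue, counted with multiplicity.
\end{theorem}

Because $Q$ decays slowly, we measure profiles by their behavior under the dilations $\delta_\mu f=f(\mu\,\cdot)$. Let
\[
\cY=\{\phi:\ \Lambda^j\p^\alpha\phi\in L^{12/11}(\R^2)\text{ for all }j,\alpha\}.
\]
By Sobolev embedding, the functions $\Lambda^j\p^\alpha\phi$ then belong to $L^2\cap L^\infty$ and to $L^2_YL^{12/11}_X$. The space $\cY$ is an algebra and contains $Q$. It is preserved by $G$, by the Marcinkiewicz multiplier theorem \cite[Ch.~IV]{St1}, since $(\xi\p_\xi)^i(\eta\p_\eta)^jp_0^{-1}$ is bounded for all $i,j$.

Call an operator $A$ \emph{regular} if $\mu\mapsto\delta_\mu^{-1}A\delta_\mu$ is smooth on $(0,\infty)$ in the operator norm of $H^n$, for every $n\ge0$. Regular operators form an algebra. If a regular operator is invertible on every $H^n$, its inverse is regular. The operators $G$, $\p_X^2G$, $\p_X^{-1}\p_YG$, multiplication by $\phi$, and $\ip{\cdot}{\phi}\psi$ with $\phi,\psi\in\cY$ are regular.

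\begin{lemma}\label{fredholm}
There is a regular operator $\cB$, commuting with the reflections in $X$ and in $Y$, such that $(1-QG)\cB h=h$ whenever $h\perp Q_X,Q_Y$. If moreover $h\in\cY$, then $\phi=G\cB h$ belongs to $\cY$ and solves $L\phi=h$.
\end{lemma}

\begin{proof}
On $H^n$ the operator $1-QG=LG$ is Fredholm of index zero. Its kernel is spanned by $QQ_X$ and $QQ_Y$, and its range is $\{Q_X,Q_Y\}^\perp$. Hence
\[
\cB=\big(1-QG+\ip{\cdot}{QQ_X}Q_X+\ip{\cdot}{QQ_Y}Q_Y\big)^{-1}
\]
exists and is regular. Let $g=\cB h$ with $h\perp Q_X,Q_Y$. Pairing the equation for $g$ with $Q_X$ and $Q_Y$ shows that the two finite rank terms vanish. If $h\in\cY$, all the functions $\Lambda^j\p^\alpha Gg$ are in $H^\infty\subset L^\infty$. Thus $g=h+QGg\in\cY$, and so $Gg\in\cY$.
\end{proof}

Differentiating the equation satisfied by $\delta_\mu Q$ gives
\begin{equation}\label{scaling}
L\Lambda Q=-2Q_{XX}.
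\end{equation}
Since $\|\p_X\delta_\mu Q\|_2$ does not depend on $\mu$, we also have $\ip{\p_X\Lambda Q}{Q_X}=0$. We may therefore use Lemma \ref{fredholm} to define $P_1,\dots,P_4\in\cY$ by
\begin{equation}\label{profiles}
LP_1=\p_X\Lambda Q,\quad LP_2=\tfrac12P_1^2+\p_X\Lambda P_1,\quad LP_3=\p_XP_1,\quad LP_4=-Q_{XY}.
\end{equation}
All the other solvability conditions hold by parity: $P_1$ is odd in $X$ and even in $Y$, $P_2$ and $P_3$ are even in both variables, and $P_4$ is odd in both.

\begin{lemma}\label{identities}
The numbers $\kappa=\frac12\ip{LP_1}{P_1}$ and $\kappa'=\ip{LP_4}{P_4}$ are positive, and
\begin{gather}
\ip{\p_XP_1}{\Lambda Q}=-2\kappa,\qquad \ip{\p_XP_3}{Q_X}=-\kappa,\qquad \ip{\p_XP_4}{Q_Y}=\kappa',\label{id1}\\
\ip{\p_XP_2}{Q_X}+\tfrac12\|\p_XP_1\|_2^2=\kappa .\label{id2}
\end{gather}
\end{lemma}

\begin{proof}
We have $\ip{LQ}{Q}=-\ip{L_0Q}{Q}<0$, so the negative eigenfunction of $L$ is even in both variables. Hence $L\ge0$ on functions odd in $X$. Since $LP_1\ne0$ and $LP_4\neq0$, it follows that $\kappa,\kappa'>0$.

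The first and third identities in \eqref{id1} follow from \eqref{profiles} by integration by parts. By \eqref{scaling}, $\ip{\p_XP_j}{Q_X}=\frac12\ip{LP_j}{\Lambda Q}$. For $j=3$ this gives the second identity. For $j=2$ it gives
\[
\ip{\p_XP_2}{Q_X}=\frac14\int P_1^2\,\Lambda Q-\frac12\ip{LP_1}{\Lambda P_1}.
\]
On the other hand, differentiating $\ip{L\delta_\mu P_1}{\delta_\mu P_1}$ at $\mu=1$ yields
\[
\ip{LP_1}{\Lambda P_1}=-\ip{LP_1}{P_1}+\|\p_XP_1\|_2^2+\frac12\int P_1^2\,\Lambda Q .
\]
The last two formulas prove \eqref{id2}.
\end{proof}

Set
\begin{equation}\label{phis}
(\phi_1,\dots,\phi_6)=(Q_X,\ Q_Y,\ \Lambda Q,\ P_1,\ P_3,\ P_4).
\end{equation}

\begin{lemma}\label{coercive}
There is $C_0>0$ such that, for all $W$ in the form domain of $L_0$,
\[
\ip{LW}{W}+C_0\sum_{j=1}^6\ip{W}{\p_X\phi_j}^2\ge C_0^{-1}\ip{L_0W}{W}.
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails for $C_0=n$ and $W=W_n$, with $\ip{L_0W_n}{W_n}=1$, for every $n$. Let $W$ be a weak limit point of $W_n$ in the form domain. The functional $\int QW^2$ is weakly continuous there. Therefore $\int QW^2\ge1$, $\ip{LW}{W}\le0$, and $W\perp\p_X\phi_j$ for all $j$.

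By \eqref{scaling}, $\ip{L\Lambda Q}{W}=\ip{L\Lambda Q}{\Lambda Q}=0$. So the form of $L$ is nonpositive on the span of $W,\Lambda Q,Q_X,Q_Y$. By Theorem \ref{LiuWei} this span has dimension at most three, and thus $W$ is a combination of $\Lambda Q,Q_X,Q_Y$. Orthogonality to $\p_XP_1,\p_XP_3,\p_XP_4$, together with \eqref{id1} and parity, gives $W=0$. This is a contradiction.
\end{proof}

\subsection{A uniform resolvent bound}
The next lemma is the only place where the lower bound in \eqref{hypa} is used. It rests on the classical Hilbert--Schmidt form of the uncertainty principle.

\begin{lemma}\label{resolvent}
Let $p$ be one of the symbols
\[
\lambda^2\xi^3+\xi+\eta^2/\xi\quad\text{on }\R^2\ \ (\lambda>0),\qquad\qquad \tau(1+\xi^2)+\xi+\eta^2/\xi\quad\text{on }\R^3 .
\]
Then $ip(D)+a$ maps the domain of $p(D)$ bijectively onto $L^2$. The norm of its inverse on $L^2$ is bounded uniformly in $\lambda$, and uniformly over all translates of $a$.
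\end{lemma}

\begin{proof}
We first show that, for some $\delta\in(0,1)$, the set $\{\xi:|p|\le\delta\}$ has measure at most $\pi/(4B)$, whatever the values of the other variables. For the first symbol this is clear, as $|p|\ge|\xi|$. For the second, $\xi p$ is a polynomial in $\xi$ of degree at most three, in which the coefficient of $\xi^2$ is $1$. So the part of the set in $|\xi|\le5$ has measure $O(\delta^{1/3})$. The part in $|\xi|\ge5$ is a union of a bounded number of intervals, on which
\[
\p_\xi p=1-\frac{\eta^2}{\xi^2}+\frac{2\xi p-2\xi^2-2\eta^2}{1+\xi^2}\le\frac{1+2|\xi|-\xi^2}{1+\xi^2}\le-\frac12 .
\]
It therefore has measure $O(\delta)$.

After a Fourier transform in the variables other than $x$, the operator $1_{|x|<B}\,1_{|p|\le\delta}(D)$ has Hilbert--Schmidt norm at most $1/2$ on each fiber. Hence
\[
\|w\|\le a_0^{-1/2}\|\sqrt a\,w\|+\tfrac12\|w\|+\delta^{-1}\|p(D)w\| .
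\]
If $f=(\pm ip(D)+a)w$, then $\|\sqrt a\,w\|^2\le\|f\|\|w\|$ and $\|p(D)w\|\le\|f\|+C\|\sqrt a\,w\|$. It follows that $\|w\|\le C\|f\|$. Thus the closed operator $ip(D)+a$ and its adjoint are both bounded below, which proves the lemma.
\end{proof}

\section{A Concentrating Approximate Solution}\label{sec3}

We construct a six-parameter family of profiles that is invariant under \eqref{e1} up to an error of infinite order. We then select a trajectory in it.

\subsection{Parameters and symbol classes}
Put $\ep=\lambda^{1/3}$ and $\beta=(108\pi a_*/\kappa)^{1/3}$, and fix $C_*>\beta+\beta^2$. The parameter set is
\[
\Omega=\big\{\bp=(\lambda,b,c,d,z):\ 0<\lambda<1,\ |b|<C_*\ep,\ |c|<C_*\ep^2,\ |d|<C_*\ep^2,\ z\in\R^2\big\}.
\]
Let $\Sigma^m$ be the class of smooth functions on $\Omega$ that remain $O(\ep^m)$ after any number of applications of
\[
\lambda\p_\lambda,\quad \ep\p_b,\quad \ep^2\p_c,\quad \ep^2\p_d,\quad \p_{z_1},\quad\p_{z_2}.
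\]
Let $\cS^m$ be the class of functions $f(\bp;X,Y)$ such that $\bp\mapsto f(\bp;\cdot/\lambda)$ is smooth with values in $H^\infty$, and such that $f$ remains $O(\ep^m)$ in $L^2(dX\,dY)$ after any number of applications of
\begin{equation}\label{fields}
\Gamma:=\lambda\p_\lambda-\Lambda,\quad \ep\p_b,\quad \ep^2\p_c,\quad \ep^2\p_d,\quad \p_{z_1},\quad\p_{z_2},\quad\p_X,\quad\p_Y .
\end{equation}
The field $\Gamma$ is $\lambda\p_\lambda$ taken at fixed $\lambda X$ and $\lambda Y$. We write $\Sigma^\infty$ and $\cS^\infty$ for the intersections over all $m$.

We have $b\in\Sigma^1$, $c,d\in\Sigma^2$, $\lambda\in\Sigma^3$ and $\cY\subset\cS^0$. Orders add under products and under $L^2$ pairings. Regular operators preserve $\cS^m$. So does multiplication by
\[
\ta=a\big(z+\lambda(X,Y)\big),
\]
because $\Gamma\ta=0$. Define
\[
T=\p_XL_0+\lambda\ta,\qquad R=\lambda T^{-1},\qquad \cE^m=\p_X\cS^m+\lambda\cS^m\subset\cS^m .
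\]

\begin{lemma}\label{Tinverse}
The operator $T$ is invertible, $T^{-1}\p_X=G-R\ta G$, and for all $m$ and all $\phi\in\cY$,
\[
T^{-1}\cE^m\subset\cS^m,\qquad R(\ta\phi)\in\cS^{5/2},\qquad QR\,\cS^m\subset\cS^{m+5/2}.
\]
\end{lemma}

\begin{proof}
In the variables $(x,y)=\lambda(X,Y)$, the operator $T/\lambda$ is $-\lambda^2\p_x^3+\p_x\cH+a(z+\cdot)$. It depends smoothly on $(\lambda,z)$ and has a fixed domain. By Lemma \ref{resolvent}, $R$ exists and is uniformly bounded on $L^2$. The formula for $T^{-1}\p_X$ follows from $TG=\p_X+\lambda\ta G$.

Since $|\xi p_0|\ge|(\xi,\eta)|$, we have $\|\nabla Rf\|_2\le\|\p_XL_0Rf\|_2\le C\lambda\|f\|_2$, and the same holds for $R^*$. The inequality $\|f\|_{12}\le C\|f\|_2^{1/6}\|\nabla f\|_2^{5/6}$ and duality now give
\begin{equation}\label{Rgain}
\|R\|_{L^2\to L^{12}}+\|R\|_{L^{12/11}\to L^2}\le C\lambda^{5/6}=C\ep^{5/2}.
\end{equation}

The commutators of $R$ with the fields \eqref{fields} are
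\[
[\Gamma,R]=2\lambda^{-1}R\,\p_X^3R=2(1-R\ta)\,\p_X^2G\,R=2R\,\p_X^2G\,(1-\ta R)
\]
and $[\p,R]=-R(\p\ta)R$ for each of the other fields $\p$. Consider the algebra generated by $R$, the regular Fourier multipliers, and multiplication by $\ta$ and its derivatives. Its elements are uniformly bounded on $L^2$. By induction, each iterated commutator of $R$ with the fields \eqref{fields} can be written both as $AR$ and as $RA'$, with $A,A'$ in this algebra. It is therefore uniformly bounded on $L^2$ and satisfies \eqref{Rgain}. The three inclusions follow, the last one by H\"older's inequality.
\end{proof}

\subsection{An almost invariant family}
We look for a family $U(\bp)$ and a vector field $\cZ$ on $\Omega$ of the form
\begin{gather*}
U(\bp)=-V\Big(\bp;\frac{(x,y)-z}{\lambda}\Big),\\
\cZ=-b\lambda\p_\lambda+c\,\p_b+f_1\p_c+f_2\p_d-\lambda\p_{z_1}+\lambda d\,\p_{z_2},
\end{gather*}
with unknowns $V,f_1,f_2$. The parameters will evolve by $\bp'(t)=\lambda\cZ(\bp)$. The error made in \eqref{e1} is
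\begin{equation}\label{res}
\Res(\bp):=\lambda M\cZ U+\p_x\big(\cH U+\tfrac12U^2\big)+aU .
\end{equation}
In the rescaled variables, $\cZ U=-(\cD V+V_X)$ and $\Res=-\lambda^{-1}\cN$, where
\begin{gather}
\cD=-b\Gamma+c\,\p_b+f_1\p_c+f_2\p_d-\lambda\p_{z_1}+\lambda d\,\p_{z_2}-d\,\p_Y,\notag\\
\cN=TV-\p_X\big(\tfrac12V^2+\p_X\cD V\big)+\lambda^2(\cD V+V_X).\label{N}
\end{gather}
If $f_1,f_2\in\Sigma^{2+\delta}$ with $0<\delta\le1$, then
\begin{equation}\label{Dgain}
\cD\,\cS^m\subset\cS^{m+\delta},\qquad \cZ\,\Sigma^m\subset\Sigma^{m+\delta}.
\end{equation}
Set
\[
V_0=Q+bP_1+b^2P_2+cP_3+dP_4 .
\]

\begin{proposition}\label{family}
There exist $V\in V_0+\cS^{5/2}$, with $TV\in\cS^0$, and $f_1,f_2\in\Sigma^3$ such that $\cN\in\cS^\infty$. Moreover, for some constant $k_0$,
\begin{equation}\label{laws}
f_1-2bc-\frac{96\pi}{\kappa}\,a(z)\lambda\in\Sigma^{7/2},\qquad f_2-k_0\,bd\in\Sigma^{7/2}.
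\end{equation}
If $a$ is constant, then $\bp\mapsto\cH U(\bp)$ is smooth with values in $H^\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1. First approximation.} The equations \eqref{profiles} cancel the terms of orders one and two in the following expression. For any $f_1,f_2\in\Sigma^{5/2}$ we obtain
\begin{equation}\label{V0}
L_0V_0-\tfrac12V_0^2-\p_X\cD V_0=-\p_X(f_1P_3+f_2P_4)+b^3h_1+bc\,h_2+bd\,h_3\mod\cS^4,
\end{equation}
where $h_1,h_2,h_3\in\cY$, and $h_1,h_2$ are even in $Y$. Start with $f_1=f_2=0$ and $V=V_0-R(\ta V_0)$. Then $TV=\p_XL_0V_0$, and $V-V_0\in\cS^{5/2}$ by Lemma \ref{Tinverse}. Hence $\cN\in\cE^{5/2}$.

\emph{Step 2. Improvement.} Suppose that $V\in V_0+\cS^{5/2}$, $f_1,f_2\in\Sigma^{5/2}$ and $\cN\in\cE^m$, with $m\ge5/2$. By \eqref{id1} and parity, there are $\nu_1,\nu_2\in\Sigma^m$ such that
\[
h=-QT^{-1}\cN+\p_X(\nu_1P_3+\nu_2P_4)\in\cS^m
\]
is orthogonal to $Q_X$ and $Q_Y$. Put $g=\cB h$ and $W=T^{-1}(\p_Xg-\cN)$. Both belong to $\cS^m$. Since $(1-QG)g=h$, Lemma \ref{Tinverse} gives
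\[
\cN+TW-\p_X(QW)-\p_X^2(\nu_1P_3+\nu_2P_4)=\p_X\big(QR\ta Gg\big)\in\cE^{m+5/2}.
\]
Replace $(V,f_1,f_2)$ by $(V+W,f_1+\nu_1,f_2+\nu_2)$. The new error differs from the left-hand side above by an element of $\cE^{m+1/2}$. This follows from \eqref{Dgain} with $\delta=1/2$ and from
\[
V-Q\in\cS^1,\qquad \p_cV-P_3\in\cS^{1/2},\qquad \p_dV-P_4\in\cS^{1/2},\qquad\lambda^2\cS^m\subset\cE^{m+3}.
\]
So the new error belongs to $\cE^{m+1/2}$.

We iterate, and sum the corrections by Borel's method. The $n$-th correction $(W,\nu_1,\nu_2)$ is multiplied by $\chi(\lambda/\lambda_n)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$ and $\lambda_n\to0$ sufficiently fast. The cutoffs commute with $T$, and $TW\in\cS^m$ at each step. We thus obtain $V\in V_0+\cS^{5/2}$ and $f_1,f_2\in\Sigma^{5/2}$ with $TV\in\cS^0$ and $\cN\in\cS^\infty$.

Suppose that $a$ is constant. Then $T^{-1}$ is a Fourier multiplier and $\cH T^{-1}\p_X$ is bounded. The first approximation belongs to $T^{-1}\p_X\cS^0$. By \eqref{N}, each later one satisfies
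\[
V+W\in T^{-1}\p_X\cS^0-\lambda^2T^{-1}(\cD V+V_X).
\]
The last assertion of the proposition follows for each iterate by induction. It holds for the Borel sum, which is locally finite in $\lambda>0$.

\emph{Step 3. The laws \eqref{laws}.} From now on $W=V-V_0\in\cS^{5/2}$. By \eqref{norms}, Lemma \ref{identities} and parity,
\[
E(U)=\tfrac12\|V_X\|_2^2+\tfrac12\lambda^2\|V\|_2^2=32\pi+\kappa(b^2-c)+e,\qquad e\in\Sigma^{5/2}.
\]
Pairing \eqref{res} with $U$ gives $\cZ E(U)=-\lambda\ip{\ta V}{V}$ modulo $\Sigma^\infty$. The function $\ta-a(z)$ is annihilated by $\Gamma$ and is $O(\lambda|(X,Y)|)$, together with its derivatives in $z$. Also, $Q^2$ decays like $|(X,Y)|^{-4}$. Hence $\lambda\ip{\ta V}{V}=96\pi a(z)\lambda$ modulo $\Sigma^4$, and
\begin{equation}\label{law1}
\kappa(f_1-2bc)=96\pi a(z)\lambda+\cZ e\mod\Sigma^4 .
\end{equation}

Next, let $\widetilde Q=12\p_X\p_Y\log(X^2+Y^2+3)\in\cY$, so that $\widetilde Q_X=Q_Y$. Write
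\begin{align*}
\cN={}&\p_X\big(L_0V_0-\tfrac12V_0^2-\p_X\cD V_0\big)+\p_XLW-\p_X\big((V_0-Q)W+\tfrac12W^2+\p_X\cD W\big)\\
&+\lambda\ta V+\lambda^2(\cD V+V_X)
\end{align*}
and pair with $\widetilde Q$. The term $\p_XLW$ drops out because $LQ_Y=0$. Since $\ip{Q}{\widetilde Q}=0$, we have $\lambda\ip{\ta V}{\widetilde Q}\in\Sigma^4$ as above. Using \eqref{V0} and \eqref{id1}, we find
\begin{equation}\label{law2}
\kappa'f_2=bd\,\ip{h_3}{Q_Y}+\ip{\cD W}{Q_{XY}}\mod\Sigma^{7/2}.
\end{equation}

By \eqref{Dgain} with $\delta=1/2$, the terms $\cZ e$ and $\ip{\cD W}{Q_{XY}}$ belong to $\Sigma^3$. Then \eqref{law1} and \eqref{law2} give $f_1,f_2\in\Sigma^3$. We may now use \eqref{Dgain} with $\delta=1$. It puts these two terms in $\Sigma^{7/2}$ and proves \eqref{laws}.
\end{proof}

\subsection{The concentrating trajectory}

\begin{proposition}\label{trajectory}
The equation $\bp'=\lambda\cZ(\bp)$ has a solution in $\Omega$, defined for all large $t$, that satisfies \eqref{rate}. Along it, the propagator of the linearized equation from time $\tau$ to time $t\le\tau$ is bounded by a fixed power of $\tau$.
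\end{proposition}

\begin{proof}
Put $\hat b=b/\ep$, $\hat c=c/\ep^2$, $\hat d=d/\ep^2$ and $\varrho=\ep^{1/8}$, and use the time $d\sigma=\ep^4dt$. By \eqref{laws}, the system becomes
\begin{gather*}
\varrho_\sigma=-\tfrac1{24}\hat b\varrho,\qquad z_\sigma=\varrho^{16}\big(-1,\varrho^{16}\hat d\,\big),\qquad \hat b_\sigma=\hat c+\tfrac13\hat b^2,\\
\hat c_\sigma=\tfrac83\hat b\hat c+\tfrac{96\pi}{\kappa}a(z)+r_1,\qquad \hat d_\sigma=\big(k_0+\tfrac23\big)\hat b\hat d+r_2,
\end{gather*}
with $r_1,r_2\in\Sigma^{1/2}$. These remainders are $O(\varrho^4)$, and remain so under $\varrho\p_\varrho$ and under differentiation in the other variables. Extending them by zero to $\varrho\le0$ gives a $C^3$ vector field. By the choice of $\beta$, the point
\[
(\varrho,z,\hat b,\hat c,\hat d)=(0,\ z_*,\ \beta,\ -\beta^2/3,\ 0)
\]
is an equilibrium. The $\varrho$ direction is an eigenvector of the Jacobian there, with eigenvalue $-\beta/24<0$.

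The local stable manifold exists whether or not the equilibrium is hyperbolic, and it is tangent to the stable subspace \cite[Ch.~IX]{Ha}. It therefore contains a trajectory with $\varrho>0$ that converges to the equilibrium. Along this trajectory $t\to\infty$ and
\[
\frac{d}{dt}\ep^{-4}=\frac43\hat b\longrightarrow\frac43\beta .
\]
Since $(4\beta/3)^3=256\pi a_*/\kappa$, this gives \eqref{rate}.

In the coordinates $(\log\ep,\hat b,\hat c,\hat d,z)$, the components of $\lambda\cZ$ belong to $\Sigma^4$. The Jacobian along the trajectory is thus $O(\ep^4)=O(1/t)$, and the last assertion follows from Gronwall's lemma.
\end{proof}

\section{Failure of Global Stabilization}\label{sec4}

Fix the trajectory of Proposition \ref{trajectory} and write $U(t)=U(\bp(t))$. Along it, $\Res$ and $D_\bp\Res$ decay faster than every power of $t$ in every $H^n$. We need a right inverse of the linearized operator
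\[
\cP w=Mw_t+\p_x(\cH w+Uw)+aw
\]
on an interval $[t_0,\infty)$. Fix $k\geq2$ and set
\[
\|w\|_{(K)}=\sup_{t\ge t_0}t^K\|w(t)\|_{H^k}.
\]
In this section, constants may depend on $k$, $K$ and the approximate solution, but not on $t_0$.

Let $\Psi_1,\dots,\Psi_6$ be the derivatives of $U(\bp)$ along the vectors
\[
(\mathbf e_1,\dots,\mathbf e_6)=(\lambda\p_{z_1},\ \lambda\p_{z_2},\ \lambda\p_\lambda,\ -\p_b,\ -\p_c,\ -\p_d).
\]
With $\phi_j$ as in \eqref{phis}, Proposition \ref{family} gives
\begin{equation}\label{frame}
\Psi_j=\psi_j\Big(\bp;\frac{(x,y)-z}{\lambda}\Big),\qquad \psi_j-\phi_j\in\cS^{1/2}.
\end{equation}

\begin{proposition}[Right inverse]\label{inverse}
There is $K_1$ with the following property. For every sufficiently large $K$ and every $t_0\ge t_0(K)$, there is a linear operator $\cR$ such that, whenever $\|M^{-1/2}F\|_{(K+K_1)}<\infty$, the function $\cR F\in C([t_0,\infty);H^k)$ is a mild solution of $\cP\cR F=F$ and
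\[
\|\cR F\|_{(K)}\le C\|M^{-1/2}F\|_{(K+K_1)}.
\]
Moreover, $(\cR F)(t_0)$ is the sum of a combination of the $\Psi_j(t_0)$ and a function whose Fourier transform is supported in $|\xi|\ge1$.
\end{proposition}

The point is that the loss $K_1$ does not depend on $K$.

Let $t_n=2^nt_0$ and $I_n=[t_n,t_{n+1})$. For $t\in I_n$, put $N=t_n^{1/2}$ and let $\Pi$ be the Fourier projection onto $|\xi|>N$. Thus
\begin{equation}\label{sizes}
t\simeq N^2,\qquad \lambda\simeq N^{-3/2},\qquad \ep\simeq\lambda N\simeq N^{-1/2}.
\end{equation}
We use the spatial norms
\[
|f|_r=\sum_{|\alpha|\le k}N^{-4|\alpha|}\|\p^\alpha f\|_r,\qquad 
|f|_{\dot H^\sigma}=\sum_{|\alpha|\le k}N^{-4|\alpha|}\big\||D_x|^\sigma\p^\alpha f\big\|_2 .
\]
Each derivative that falls on $U$ or on $\Psi_j$ in these norms produces the small factor $N^{-4}\lambda^{-1}\simeq N^{-5/2}$. For a scalar function $h(t)$ we write
\[
[h]_K=\|t^Kh\|_{L^2(t_0,\infty)}.
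\]

\subsection{High frequencies, backward in time}
With $C_0$ as in Lemma \ref{coercive}, define
\[
\Theta_j=J^{-1}\Pi\Psi_j,\qquad \ell_j(v)=C_0\ip{v}{\Theta_j}.
\]

\begin{lemma}\label{high}
There is $K_0$ such that, for $K\ge K_0$ and $t_0$ large, the equation
\begin{equation}\label{higheq}
Mv_t+\p_x\cH v+\Pi\Big(\p_x(Uv)+av+\sum_j\ell_j(v)M\Psi_j\Big)=\Pi F
\end{equation}
has a solution $v=\Pi v$ on $[t_0,\infty)$, linear in $F$, with
\[
\big[\,|v|_{\dot H^{1/2}}\big]_K\le C\big[N^2|\Pi F|_{\dot H^{-3/2}}\big]_K
\]
whenever the right-hand side is finite.
\end{lemma}

\begin{proof}
\emph{Step 1. The Hamiltonian part.} We work on one interval $I_n$, and first omit $av$ and $F$. Pass to the frame moving with $z_1(t)$; this changes none of the norms. Since $z_1'=-\lambda^2$, the equation becomes
\[
v_t=-J\cL(t)v,\qquad \cL=\Pi\Big(\lambda^2M+\cH+U+C_0\sum_j\ip{\cdot}{\Theta_j}\Theta_j\Big)\Pi .
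\]
Let $m=\lambda(t_n)^2\xi^2+1+\eta^2/\xi^2$ and $\|v\|_m=\|m(D)^{1/2}v\|_2$.

We have $\Theta_j=-\Pi\p_x\Psi_j+\Pi\p_x^{-1}\Psi_j$, and the last term is $O(\lambda/N)$ in $L^2$. If $W$ denotes $v=\Pi v$ in the rescaled variables, then \eqref{frame} and $V-Q\in\cS^1$ give
\[
\ip{\cL v}{v}=\lambda^2\Big(\ip{LW}{W}+C_0\sum_j\ip{W}{\p_X\phi_j}^2+O(\ep^{1/2})\|W\|_2^2\Big).
\]
By Lemma \ref{coercive}, $\ip{\cL v}{v}\simeq\|v\|_m^2$ when $t_0$ is large.

In the moving frame, $\p_tU$ and $\p_t\Psi_j$ are the rescalings of $-\lambda\cD V$ and $\lambda\cD\psi_j$, which belong to $\cS^4$. Also $\lambda'/\lambda=O(\ep^4)$. Therefore
\[
\Big|\frac{d}{dt}\ip{\cL v}{v}\Big|=|\ip{\cL_tv}{v}|\le\frac Ct\|v\|_m^2 .
\]
So the propagator $S(t,\tau)$ is bounded in the norm $\|\cdot\|_m$, uniformly in $n$ and in $t,\tau\in I_n$, in both directions of time.

For two solutions $v_1,v_2$, the quantity $\ip{J^{-1}v_1}{v_2}$ is constant, because $\cL$ is symmetric. Thus
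\[
\ip{J^{-1}S(t,\tau)v_1}{v_2}=\ip{J^{-1}v_1}{S(\tau,t)v_2}.
\]
Taking the supremum over $\|v_2\|_m\le1$, we see that $S(t,\tau)$ is also uniformly bounded in the norm $\|m(D)^{-1/2}J^{-1}v\|_2$. The geometric mean of the two weights $m^{1/2}$ and $m^{-1/2}|J|^{-1}$ is $|J|^{-1/2}$, which is comparable to $|\xi|^{1/2}$ on $|\xi|>N$. Interpolation of weighted $L^2$ spaces \cite[Ch.~5]{BL} gives
\begin{equation}\label{action}
\big\||D_x|^{1/2}S(t,\tau)v\big\|_2\le C\big\||D_x|^{1/2}v\big\|_2,\qquad t,\tau\in I_n .
\end{equation}

To justify these computations, first replace $\Pi$ by the projection onto $\{|\xi|>N,\ |(\xi,\eta)|<r\}$. All operators are then bounded, and the estimates are uniform in $r$. In the original frame the equation is a bounded perturbation of the unitary group $e^{-tJ\cH}$, and the truncated perturbations converge strongly as $r\to\infty$. So the propagators converge strongly in $L^2$, and \eqref{action} passes to the limit.

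\emph{Step 2. Damping, derivatives and forcing.} For $v=\Pi v$ and any operator $A$ bounded on $L^2$,
\begin{align*}
\big\||D_x|^{1/2}\Pi M^{-1}Av\big\|_2&\le N^{-2}\|A\|\,\big\||D_x|^{1/2}v\big\|_2,\\
\big\||D_x|^{1/2}\Pi JAv\big\|_2&\le N^{-1}\|A\|\,\big\||D_x|^{1/2}v\big\|_2 .
\end{align*}
Apply $N^{-4|\alpha|}M^{-1}\p^\alpha$, $|\alpha|\le k$, to \eqref{higheq} with $F=0$. The first inequality controls the terms containing $a$. The second controls the commutators with $U$ and with the finite rank operator, for which $\|A\|\le CN^{-5/2}$. All these terms are $O(t^{-1}|v|_{\dot H^{1/2}})$. By \eqref{action} and Gronwall's lemma, the propagator of \eqref{higheq} on $I_n$ is bounded in $|\cdot|_{\dot H^{1/2}}$, uniformly in $n$.

The range of $\Pi$ grows as time decreases. We can therefore compose these propagators backward in time. For $t\le\tau$, the composite $\widetilde S(t,\tau)$ has norm at most $C(\tau/t)^{K_0}$, for some $K_0$ independent of $t_0$. Set
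\[
v(t)=-\int_t^\infty\widetilde S(t,\tau)M^{-1}\Pi F(\tau)\,d\tau .
\]
The estimate follows because $h\mapsto\int_t^\infty h(\tau)\,d\tau/\tau$ is bounded on $L^2$, by Hardy's inequality.
\end{proof}

\subsection{Low frequencies, forward in time}

\begin{lemma}\label{low}
Let $K\in\R$, $t_0\geq 64$ and $f,g\in L^2_{\rm loc}([t_0,\infty);H^k)$. The solution of
\begin{equation}\label{loweq}
Mw_t+\p_x\cH w+aw=(1-\Pi)(f+\p_xg),\qquad w(t_0)=0,
\end{equation}
satisfies
\[
\big[\,|w|_\infty+N^{7/12}|w|_2\big]_K\le C\big[N^{7/12}|f|_2+N^{13/6}|g|_1\big]_K .
\]
\end{lemma}

\begin{proof}
Let $R_a$ be the inverse of $M\p_t+\p_x\cH+a$ on $L^2(\R^3)$, given by Lemma \ref{resolvent}. Let $R_1=(1+ip(D))^{-1}$ be the same operator for $a\equiv1$.

\emph{Step 1. Dispersion.} Let $\nu$ run through the numbers in $2^{\mathbb Z}N$ that are at least $4$. For the smallest of them let $\Delta_\nu$ be the projection onto $|\xi|\le\nu$. For the others let it be the projection onto $\nu/2<|\xi|\le\nu$. We claim that, for $l=0,1$,
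\begin{equation}\label{disp1}
\|\Delta_\nu\p_x^lR_1\|_{L^2_tL^1\to L^2_tL^\infty}\le C\nu^{l+7/6}.
\end{equation}
This operator is a convolution in $(t,x,y)$, with a kernel supported in $t\ge0$. Its integral in $\eta$ is a Fresnel integral. After computing it, we are left, up to a constant factor on each half-line $\pm\xi>0$, with
\[
\int e^{i\Phi}\,\frac{\xi^l\,|\xi+\xi^3|^{1/2}}{t^{1/2}(1+\xi^2)}\,e^{-t/(1+\xi^2)}\,d\xi,\qquad 
\Phi=x\xi+\frac{y^2}{4t}(\xi+\xi^3)-\frac{t\xi}{1+\xi^2},
\]
integrated over the frequencies of $\Delta_\nu$. For the smallest $\nu$ this is $O(t^{-1/2}e^{-t/65})$. For the others $|\xi|\ge4$, and
\[
\Phi'''=\frac{3y^2}{2t}+6t\,\frac{\xi^4-6\xi^2+1}{(1+\xi^2)^4}\gtrsim t\nu^{-4}.
\]
The supremum and the variation of the amplitude are $O(\nu^{l-1/2}t^{-1/2}e^{-t/(4\nu^2)})$. By van der Corput's lemma \cite[Ch.~VIII]{St2}, the kernel is bounded by $C\nu^{l+5/6}t^{-5/6}e^{-t/(4\nu^2)}$. Integration in $t$ and Young's inequality give \eqref{disp1}.

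Since $R_1R_1^*=R_1^*R_1=\frac12(R_1+R_1^*)$, estimate \eqref{disp1} also implies
\begin{equation}\label{disp2}
\|\Delta_\nu R_1\|_{L^2_tL^2\to L^2_tL^\infty}+\|\Delta_\nu R_1\|_{L^2_tL^1\to L^2_tL^2}\le C\nu^{7/12}.
\end{equation}

\emph{Step 2. Weights.} Fix $n$, keep $N=t_n^{1/2}$ frozen for all times, and put $\theta=t/N^2$. In this step and the next, $L^2_tL^r$ is normed by means of $|\cdot|_r$. Write $h\prec A$ if
\[
\|\theta^j(N^{-1}\p_x)^lh\|_{L^2_tL^2}\le C_{jl}\,A\qquad\text{for all }j,l\ge0 .
\]
Multiplication by $a$ and the operator $N^{-2}M$ preserve this relation. So do $R_a$ and $R_1$, by induction from the identities
\begin{equation}\label{comm}
\begin{aligned}
\p R_ah&=R_a\big(\p h-(\p a)R_ah\big),\qquad \p\in\{\p_x,\p_y\},\\
\theta^jR_ah&=R_a\big(\theta^jh+j\theta^{j-1}N^{-2}MR_ah\big).
\end{aligned}
\end{equation}
These are justified by using difference quotients and bounded approximations of $\theta^j$.

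If $h\prec A$, then \eqref{comm} gives $\theta^jR_1h=R_1h_j$ with $h_j\prec A$. By \eqref{disp2},
\begin{equation}\label{disp3}
\|\theta^jR_1h\|_{L^2_tL^\infty}\le C_j\sum_\nu\nu^{7/12}\min(1,N/\nu)\,A\le C_j'N^{7/12}A .
\end{equation}

\emph{Step 3. One time block.} Let $F_n$ be the right-hand side of \eqref{loweq} multiplied by $1_{I_n}(t)$, and let
\[
A_n=\|f\|_{L^2(I_n;L^2)}+N^{19/12}\|g\|_{L^2(I_n;L^1)}.
\]
The function $\tilde w_n=R_1F_n$ has frequencies $|\xi|\le N$, and $1\le\theta\le2$ on $I_n$. From \eqref{disp2} and \eqref{comm} we get $\tilde w_n\prec A_n$. From \eqref{disp1}, \eqref{comm} and \eqref{disp3} we then get
\[
\|\theta^j\tilde w_n\|_{L^2_tL^\infty}\le C_jN^{7/12}A_n .
\]
The function $w_n=R_aF_n$ satisfies the resolvent identities
\[
w_n=\tilde w_n+R_a\big((1-a)\tilde w_n\big),\qquad w_n=\tilde w_n+R_1\big((1-a)w_n\big).
\]
The first gives $w_n\prec A_n$. The second, with \eqref{disp3}, then gives
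\begin{equation}\label{block}
\|\theta^jw_n\|_{L^2_tL^\infty}+N^{7/12}\|\theta^jw_n\|_{L^2_tL^2}\le C_jN^{7/12}A_n\qquad\text{for all }j .
\end{equation}
For $t<t_n$, the norm $\|w_n(t)\|_{H^1_x}$ is nonincreasing by the energy identity, and it is square integrable on $(-\infty,t_n)$. Hence $w_n=0$ for $t\le t_n$.

\emph{Step 4. Summation.} It follows that $w=\sum_nw_n$. On $I_{n'}$ only the terms with $n\le n'$ are present. For these, $\theta\simeq2^{n'-n}$, and the norms $|\cdot|_r$ attached to $I_{n'}$ are smaller than those attached to $I_n$. We use \eqref{block} with $j>|K|+1$ and conclude by Young's inequality for sequences.
\end{proof}

\subsection{The coupling}

\begin{lemma}\label{coupling}
For $v=\Pi v$ and any $w$,
\begin{gather}
|Uv|_1\le CN^{-53/24}|v|_{\dot H^{1/2}},\qquad |\Pi(Uw)|_{\dot H^{-1/2}}\le CN^{-53/24}|w|_\infty,\label{c1}\\
|av|_2+\sum_j|\ell_j(v)|\,|(1-\Pi)M\Psi_j|_2\le CN^{-11/24}|v|_{\dot H^{1/2}}.\label{c2}
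\end{gather}
Moreover, $U=U_1+U_2$ with $|U_1|_1\le CN^{-3}\log N$ and $|U_2|_2\le CN^{-2}$.
\end{lemma}

\begin{proof}
The bounds below for $U$, $\Psi_j$ and $a$ hold equally for their derivatives $N^{-4|\alpha|}\p^\alpha$. By the Leibniz rule we may therefore argue as if $k=0$. We use \eqref{sizes} throughout.

Let $Q_\lambda=Q((\cdot-z)/\lambda)$. Then
\[
\|U+Q_\lambda\|_2\le C\lambda\ep\simeq N^{-2},\qquad \|Q_\lambda\|_{L^2_yL^{12/11}_x}\le C\lambda^{17/12}\simeq N^{-51/24}.
\]
Since $v=\Pi v$, Sobolev's inequality in $x$ gives
\[
\|v\|_2\le N^{-1/2}|v|_{\dot H^{1/2}},\qquad \|v\|_{L^2_yL^{12}_x}\le C\big\||D_x|^{5/12}v\big\|_2\le CN^{-1/12}|v|_{\dot H^{1/2}}.
\]
This proves the first inequality in \eqref{c1}, and the second is its dual. It also proves the bound for $av$.

Next,
\[
|\ell_j(v)|\le C\big\||D_x|^{1/2}\Psi_j\big\|_2\,|v|_{\dot H^{1/2}}\le C\lambda^{1/2}|v|_{\dot H^{1/2}}.
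\]
Apply Bernstein's inequality in $X$ to $\phi_j\in L^2_YL^{12/11}_X$. With \eqref{frame}, this gives
\[
\|(1-\Pi)M\Psi_j\|_2\le CN^2\lambda\big((\lambda N)^{5/12}+\ep^{1/2}\big)\le CN^{7/24}.
\]
Since $\lambda^{1/2}N^{7/24}\simeq N^{-11/24}$, we obtain \eqref{c2}.

Finally, let $U_1$ be $-Q_\lambda$ cut off smoothly at distance $\lambda/\ep$ from $z$. As $Q$ decays quadratically, $\|U_1\|_1\le C\lambda^2|\log\ep|$ and $\|U-U_1\|_2\le C\lambda\ep$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{inverse}}]
Let $K\ge K_0$ and $\|M^{-1/2}F\|_{(K+2)}<\infty$. Given $(v,w)$ with $v=\Pi v$, let $\tilde v$ be the solution of \eqref{higheq} provided by Lemma \ref{high} for the right-hand side
\[
\Pi\big(F-\p_x(Uw)\big).
\]
Let $\tilde w$ be the solution of \eqref{loweq} for the right-hand side
\[
(1-\Pi)\Big(F-\p_x(Uw)-\p_x(Uv)-av-\sum_j\ell_j(v)M\Psi_j\Big).
\]
We study the affine map $(v,w)\mapsto(\tilde v,\tilde w)$ in the norm
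\[
\big[\,|v|_{\dot H^{1/2}}\big]_K+\big[N^{-1/6}|w|_\infty\big]_K .
\]

Suppose first that $F=0$. Lemma \ref{high} and \eqref{c1} give
\[
\big[\,|\tilde v|_{\dot H^{1/2}}\big]_K\le C\big[N^{-5/24}|w|_\infty\big]_K .
\]
In Lemma \ref{low}, used with $K-1/12$ in place of $K$, take $g=-Uv-U_1w$ and put the remaining terms in $f$. Note that $|(1-\Pi)\p_x(U_2w)|_2\le CN^{-1}|w|_\infty$. Lemma \ref{coupling} then gives
\[
\big[N^{-1/6}|\tilde w|_\infty+|\tilde w|_2\big]_K\le C\Big[N^{-1/6}\big(N^{1/8}|v|_{\dot H^{1/2}}+N^{-5/12}|w|_\infty\big)\Big]_K .
\]
So the linear part of the map has norm $O(t_0^{-1/48})$. For $t_0$ large it has a unique fixed point $(v,w)$, which is linear in $F$. It satisfies
\[
\big[\,|v|_{\dot H^{1/2}}+|w|_2\big]_K\le C\|M^{-1/2}F\|_{(K+2)}.
\]
Adding the two equations, we find that $W=v+w$ solves
\begin{equation}\label{modulo}
\cP W+\sum_j\ell_j(v)M\Psi_j=F .
\end{equation}

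Write \eqref{modulo} as $W_t+J\cH W=\widetilde F$, where
\[
\widetilde F=M^{-1}\big(F-\p_x(UW)-aW\big)-\sum_j\ell_j(v)\Psi_j .
\]
Since the group is unitary on $H^k$, the function $W$ is continuous in $H^k$ and
\[
\|W(t)\|_{H^k}\le\int_t^{t+1}\big(\|W\|_{H^k}+\|\widetilde F\|_{H^k}\big)\,d\tau .
\]
We have $\|\cdot\|_{H^k}\le Ct^{2k}|\cdot|_2$, and the $H^k$ norms of $U$ and $\Psi_j$ grow at most polynomially. Hence $\|W\|_{(K-K_2)}\le C\|M^{-1/2}F\|_{(K+2)}$, for some $K_2$ independent of $K$.

It remains to remove the sum in \eqref{modulo}. Differentiating \eqref{res} in $\bp$ shows that, for any curve $\bq(t)\in\R^6$,
\[
\cP\big(D_\bp U\,\bq\big)=M\,D_\bp U\big(\bq'-D_\bp(\lambda\cZ)\,\bq\big)+D_\bp\Res\,\bq .
\]
Solve $\bq'-D_\bp(\lambda\cZ)\bq=\sum_j\ell_j(v)\mathbf e_j$ by integrating from $t=\infty$. By Proposition \ref{trajectory}, this is possible for large $K$, and it loses a power of $t$ independent of $K$. Put $\cR_0F=W+D_\bp U\,\bq$. After renaming $K$, the operator $\cR_0$ satisfies the required bound, and
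\[
\cP\cR_0F=F+D_\bp\Res\,\bq .
\]
Since $D_\bp\Res$ decays faster than every power of $t$, the operator $\mathcal K:F\mapsto D_\bp\Res\,\bq$ has norm at most $1/2$ in the space of right-hand sides when $t_0$ is large. We set $\cR=\cR_0(1+\mathcal K)^{-1}$. The last assertion of the proposition holds because $w(t_0)=0$ and $v=\Pi v$.
\end{proof}

\subsection{The nonlinear problem}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The function $u=U+w$ solves the equation in \eqref{e1} on $[t_0,\infty)$ if
\begin{equation}\label{fixed}
w=-\cR\big(\Res+\tfrac12\p_x(w^2)\big).
\end{equation}
Fix $K>K_1+k+1$, large enough for Proposition \ref{inverse}. Since $H^k$ is an algebra,
\[
\|M^{-1/2}\p_x(w_1w_2)\|_{(K+K_1)}\le Ct_0^{K_1-K}\|w_1\|_{(K)}\|w_2\|_{(K)}.
\]
Also $\|M^{-1/2}\Res\|_{(K+K_1)}\to0$ as $t_0\to\infty$. For $t_0$ large, the right-hand side of \eqref{fixed} is therefore a contraction of the ball $\|w\|_{(K)}\le1$ in $C([t_0,\infty);H^k)$. All the operators used preserve real-valued functions. We obtain a solution $u$ with
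\[
\|u(t)-U(t)\|_{H^k}\le t^{-K},\qquad t\ge t_0 .
\]

The asymptotics \eqref{rate} come from Proposition \ref{trajectory}. Estimate \eqref{profile} follows from $V-Q\in\cS^1$ and $\ep\simeq t^{-1/4}$. By \eqref{profile} and \eqref{norms},
\[
E(t)\to32\pi,\qquad \int_{\R^2} a\,u^2=(96\pi a_*+o(1))\lambda^2 .
\]
Integrating \eqref{diss} over $(t,\infty)$ and using \eqref{rate}, we obtain \eqref{limit}.

Suppose that $a$ is constant. The last assertions of Propositions \ref{family} and \ref{inverse} give $\cH u(t_0)\in H^{k-2}$. Together with $u(t_0)\in H^k$, this implies $u(t_0)\in X^k$ by the Cauchy--Schwarz inequality. The damped linear semigroup is now a Fourier multiplier, and $J$ maps $H^k$ into $X^k$. Duhamel's formula for this semigroup gives $u\in C([t_0,\infty);X^k)$.

Finally, the equation is autonomous, so we may translate $t_0$ to $0$. This does not affect \eqref{rate}--\eqref{limit}.
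\end{proof}

\section{Further Comments}\label{sec5}

Theorem \ref{main} shows that the obstruction to stabilizing \eqref{e1} is not a lack of unique continuation or of geometric control. It is present when the damping acts everywhere, and the lump concentrates at a point where the damping is active. Increasing $a$ changes the constants in the rates, but not the energy $32\pi$ that is left.

The theorem concerns particular solutions, for $\gamma=1$, the quadratic nonlinearity and smooth damping. We have not proved that their behavior is stable, and we do not expect it to be. The following questions remain open.

\begin{enumerate}
\item[$(\mathcal A)$] \emph{The threshold.} Does $E(t)\to0$ whenever $E(0)\le32\pi$? Time translates of our solution have initial energy arbitrarily close to $32\pi$, so no larger threshold is possible. One may also ask whether $\lim_{t\to\infty}E(t)$ is always an integer multiple of $32\pi$.

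\item[$(\mathcal B)$] \emph{The BBM-KP-I equation.} For $\gamma=-1$ the lump profile gives no analogue of the family \eqref{waves} with small negative speed, and our construction does not apply. We do not know whether the energy of every solution tends to zero in that case.

\item[$(\mathcal C)$] \emph{Other nonlinearities.} The scaling $u\mapsto u(\lambda t,x/\lambda,y/\lambda)$ does not change the amplitude. The short-scale problem is therefore critical for every nonlinearity $u^pu_x$. We expect the same phenomenon for $\gamma=1$ and $p=3$, where a proof along these lines would require the analogue of Theorem \ref{LiuWei}. For $\gamma=1$ and $p=2$ the short-scale problem is defocusing, and decay of the energy seems more likely.
\end{enumerate}

\end{document}
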